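# Recognizing generalized Jacobians of projection operators is undecidable from dimension four on

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for variational inequalities rely on Clarke's generalized Jacobian of the Euclidean projection onto the constraint set. Sun and Qi showed, in partial answer to a question of Hiriart-Urruty, that its elements are symmetric with spectrum in $[0,1]$. We ask for a complete description: which sets of $n\times n$ matrices are the generalized Jacobian, at some point, of the projection onto some closed convex subset of $\Re^n$? For every fixed $n\geqslant4$ we prove that this question is algorithmically undecidable for compact convex semialgebraic sets of matrices, and that no finite list of algebraic conditions, even with real quantifiers, answers it. The convex subset of $\Re^n$ is not required to be semialgebraic. The result persists if only the plenary hull is prescribed, or if the projection must be semismooth at the point. For $n\leqslant3$ the question is decidable.

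*Keywords:* Variational inequalities; Projection; Generalized Jacobian; Plenary hull; Undecidability

## 1. Introduction

Much of the numerical analysis of variational inequalities rests on the Euclidean projection $\Pi_X$ onto a nonempty closed convex set $X\subseteq\Re^n$. A point $x^*\in X$ satisfies $(x-x^*)^{\mathrm T}F(x^*)\geqslant0$ for all $x\in X$ exactly when it solves

$$x-\Pi_X[x-F(x)]=0.\tag{1.1}$$

For smooth $F$, the regularity assumptions of semismooth and smoothing Newton methods for (1.1) are statements about Clarke's generalized Jacobian $\partial\Pi_X$ or its plenary hull [11,16]. To treat general constraints, one would like to know what these sets can be.

Sun and Qi [16, Theorem 2.3] proved that every element of $\partial\Pi_X(x)$ is symmetric and positive semidefinite, with norm at most one. They presented this as a partial answer to a question of Hiriart-Urruty [7]. We take the complete question to be the following one.

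*Given a set $\mathcal K$ of $n\times n$ matrices, are there a closed convex set $X\subseteq\Re^n$ and a point $x$ with $\mathcal K=\partial\Pi_X(x)$?*

We call such a set $\mathcal K$ *realizable*. For general Lipschitz maps there is no obstruction: every nonempty compact convex set of matrices is a generalized Jacobian [1]. The literature on projections mostly goes in the forward direction. It relates differentiability of $\Pi_X$ to the boundary of $X$ [6,10,15,18], exhibits failures of directional differentiability [14], or computes $\partial\Pi_X$ for a particular set [8].

Our main result is that realizability has no effective characterization when $n\geqslant4$. There is a fixed compact semialgebraic set $\mathcal P$ of orthogonal projection matrices such that no algorithm can decide, given one more such matrix $Q$ with rational entries, whether $\operatorname{conv}(\mathcal P\cup\{Q\})$ is realizable. The same family shows that the conditions of Sun and Qi cannot be completed by finitely many algebraic ones.

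The proof separates the curvature of $X$ near a boundary point from its normals. Curvature can be added freely, subject to one invariance property. To add a normal, however, one must subdivide the normal cone by a convex function. From dimension four on, the creases of that function can be forced to carry out a computation. Computing with systems of line segments is an idea known from signal machines [4], and our arithmetic encoding follows Minsky [9] and Conway [3].

Section 2 collects necessary conditions for realizability. Section 3 gives two constructions of convex sets and uses them to show that the problem is decidable for $n\leqslant3$. The main theorem is proved in Section 4, and Section 5 contains some remarks on its scope.

## 2. Preliminaries

We assume $n\geqslant2$. For $n=1$ the realizable sets are $\{0\}$, $\{1\}$ and $[0,1]$.

### 2.1. Generalized Jacobians

For a locally Lipschitz map $H$, the set $\partial H(x)$ is the convex hull of the limits of $H'(y)$ as $y\to x$. It is upper semicontinuous in $x$ [2], and it does not change if a null set of points $y$ is ignored [5]. The map is *semismooth* at $x$ if it is directionally differentiable there and

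$$H(y)-H(x)-S(y-x)=\mathrm o(\|y-x\|),\qquad S\in\partial H(y).$$

The *plenary hull* of a set $\mathcal K$ of matrices is $\operatorname{plen}\mathcal K=\{A\mid Av\in\mathcal Kv\text{ for all }v\}$. Thus $\operatorname{plen}\mathcal K=\operatorname{plen}\mathcal J$ means that $\mathcal Kv=\mathcal Jv$ for all $v$.

Let $\mathcal S$ be the set of symmetric matrices with $0\preceq S\preceq I$, so that $\partial\Pi_X(x)\subseteq\mathcal S$ by [16]. A *projector* is an orthogonal projection matrix. Projectors are extreme points of $\mathcal S$. The *orbit* of $S\in\mathcal S$ consists of the matrices

$$S_t:=S\,[S+t(I-S)]^{-1},\qquad t>0.$$

As $t\to\infty$, they tend to the projector $S_\infty$ onto $\ker(I-S)$. The orbit of a projector is a single point.

We will often use the fact that two locally Lipschitz maps which agree on a measurable set have the same derivative almost everywhere on it.

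### 2.2. Convolution

**Lemma 2.1.** *Let $\mathcal K$ be compact and convex, and let nonexpansive maps $H_j:\Re^n\to\Re^n$ converge pointwise to $H$. Suppose that $\operatorname{dist}(H_j'(y),\mathcal K)\to0$, uniformly over the differentiability points in each bounded set. Then $\partial H(y)\subseteq\mathcal K$ for all $y$.*

**Proof.** As in [16], let $G_j(\varepsilon,\cdot)$ and $G(\varepsilon,\cdot)$ be the convolutions of $H_j$ and $H$, at scale $\varepsilon$, with a smooth probability density of bounded support. The Jacobian of $G_j(\varepsilon,\cdot)$ is an average of $H_j'$. Differentiating the kernel shows that it converges to $G_y'(\varepsilon,y)$, which therefore lies in $\mathcal K$. If $H$ is differentiable at $y$, then $G_y'(\varepsilon,y)\to H'(y)$ as $\varepsilon\downarrow0$. $\square$

Call a closed convex set $C$ *$\mathcal K$-admissible* if $\partial\Pi_C(y)\subseteq\mathcal K$ for all $y$.

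**Corollary 2.2.** (i) *If $x_j\in X$, $x_j\to x$, $\rho_j\downarrow0$ and $(X-x_j)/\rho_j\to C$, then $C$ is $\partial\Pi_X(x)$-admissible. In particular, so is the tangent cone of $X$ at $x$.*

(ii) *If $\mathcal K$ is compact and convex, then the tangent cones and the nonempty exposed faces of a $\mathcal K$-admissible set are $\mathcal K$-admissible.*

**Proof.** Convergence of closed convex sets gives pointwise convergence of their projections [13, Chapter 4]. The claims about limits and tangent cones follow from Lemma 2.1 and upper semicontinuity. If $Z$ is the face of $C$ with outer normal $\nu$, then $\Pi_C(y+j\nu)$ minimizes $\frac12\|c-y\|^2-j\nu^{\mathrm T}c$ over $c\in C$. Hence it converges to $\Pi_Z(y)$, and Lemma 2.1 applies again. $\square$

### 2.3. Necessary conditions

Suppose that $\operatorname{int}X\ne\emptyset$. A boundary point is *regular* if its normal cone is a ray. For $x\in\operatorname{bd}X$, let $R_X(x)$ be the set of limits of outer unit normals at regular points tending to $x$. The map $R_X$ has closed graph.

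Write $X$ locally as an epigraph. Then [12, Theorem 25.6] shows that the normal cone $N_X(x)$ is pointed and is the convex cone generated by $R_X(x)$. In particular, $R_X(x)$ contains the unit vector of each extreme ray of $N_X(x)$. Also, $X$ is the intersection of its supporting half-spaces at regular points [12, Theorem 18.8].

**Proposition 2.3.** (i) *If $x\in\operatorname{int}X$, then $\partial\Pi_X(x)=\{I\}$. If $x\notin X$ or $\operatorname{int}X=\emptyset$, then the elements of $\partial\Pi_X(x)$ have a common nonzero null vector.*

*In the remaining case, $\operatorname{int}X\neq\emptyset$ and $x\in\operatorname{bd}X$, the following hold.*

(ii) *$I\in\partial\Pi_X(x)$. Every other extreme point of $\partial\Pi_X(x)$ has its orbit in $\partial\Pi_X(x)$ and annihilates a vector of $R_X(x)$.*

(iii) *For a unit vector $\nu$, we have $I-\nu\nu^{\mathrm T}\in\partial\Pi_X(x)$ if and only if $\nu$ or $-\nu$ belongs to $R_X(x)$.*

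**Proof.** (i) The projection is constant along normal rays, so

$$\Pi_X'(y)(y-\Pi_X(y))=0.\tag{2.1}$$

It is also constant in directions orthogonal to the affine hull of $X$.

(ii) Interior points accumulate at $x$, which gives $I$. Any other extreme point is a limit of Jacobians $\Pi_X'(y)$ with $y\notin X$ and $y\to x$.

The Lipschitz map $\Theta_t(y)=\Pi_X(y)+t(y-\Pi_X(y))$ has inverse $\Theta_{1/t}$, fixes $x$, and satisfies $\Pi_X\circ\Theta_t=\Pi_X$. Hence $\Pi_X$ is differentiable at $\Theta_t(y)$, with Jacobian $(\Pi_X'(y))_t$. This is the classical relation between parallel hypersurfaces, and it proves the claim about orbits.

The vector $y-\Pi_X(y)$ is a positive combination of vectors of $R_X(\Pi_X(y))$. Moving $y$ along one of them does not change its projection, so $\Pi_X'(y)$ annihilates that vector. Now pass to the limit.

(iii) The tangent cone at a regular point is a half-space. Corollary 2.2 and upper semicontinuity give sufficiency. Necessity follows from (ii), because a projector is extreme. $\square$

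### 2.4. Projection onto an epigraph

Let $X=\operatorname{epi}f$, with $f:\Re^{n-1}\to\Re$ convex. Every $y\notin X$ has a unique representation

$$y=(z+t\pi,\ f(z)-t),\qquad \pi\in\partial f(z),\quad t>0.\tag{2.2}$$

Here $\Pi_X(y)=(z,f(z))$, and the *coordinates* $z,\pi,t$ are locally Lipschitz functions of $y$.

Suppose that $S=\Pi_X'(y)$ exists, and write $\delta z,\delta\pi$ for the derivatives in a direction $v$. Put $J_\pi a=(a,\pi^{\mathrm T}a)$. By symmetry and (2.1), $Sv=J_\pi\delta z$. Differentiating (2.2) then gives

$$J_\pi^{\mathrm T}J_\pi\,\delta z+t\,\delta\pi=J_\pi^{\mathrm T}v.\tag{2.3}$$

Let $\mathcal M$ be the compact set of $(n-1)$-dimensional subspaces of $\Re^{n-1}\times\Re^{n-1}$ on which $a^{\mathrm T}b\geqslant0$. The map $(a,b)\mapsto J_\pi^{\mathrm T}J_\pi a+b$ is injective on every subspace on which $a^{\mathrm T}b\geqslant0$. So for $\Lambda\in\mathcal M$ we can define a matrix $\mathbf S(\pi,\Lambda)$ by

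$$\mathbf S(\pi,\Lambda)v=J_\pi a,\qquad\text{where }(a,b)\in\Lambda,\quad J_\pi^{\mathrm T}J_\pi a+b=J_\pi^{\mathrm T}v.$$

It depends continuously on $(\pi,\Lambda)$. By (2.3) and the monotonicity of $\partial f$, the pairs $(\delta z,t\,\delta\pi)$ form an element $\Lambda(y)$ of $\mathcal M$, and $S=\mathbf S(\pi,\Lambda(y))$. Uniform continuity on compact sets now gives the following lemma.

**Lemma 2.4.** *Consider a sequence of differentiability points $y\notin X$ with bounded slopes $\pi$. Suppose that, along it, $\Lambda(y)\subseteq T\Lambda$ with $\Lambda\in\mathcal M$ and linear maps $T\to I$, and that $\pi-\bar\pi\to0$. Then $\Pi_X'(y)-\mathbf S(\bar\pi,\Lambda)\to0$.*

We identify a symmetric matrix $A\succeq0$ with its graph. Then

$$\mathbf S(\pi,A)=J_\pi(J_\pi^{\mathrm T}J_\pi+A)^{-1}J_\pi^{\mathrm T}.$$

These are exactly the elements of $\mathcal S$ whose null space is spanned by $(\pi,-1)$, and $\mathbf S(\pi,tA)=\mathbf S(\pi,A)_t$.

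## 3. Convex sets with prescribed Jacobians

### 3.1. Adding curvature

The next theorem is a converse to Proposition 2.3(ii). It relies on the fact that bounded curvature has no effect on the generalized Jacobian at a boundary point.

**Theorem 3.1.** *Let $\operatorname{int}X\ne\emptyset$ and $x\in\operatorname{bd}X$. Let $\mathcal K\subseteq\mathcal S$ be a compact convex set containing $\partial\Pi_X(x)$. Suppose that every extreme point $S\ne I$ of $\mathcal K$ has its orbit in $\mathcal K$ and annihilates a vector of $R_X(x)$. Then $\mathcal K=\partial\Pi_Y(x)$ for some closed convex set $Y$ with $x\in\operatorname{bd}Y$.*

**Proof.** Only the part of $X$ near $x$ matters. So assume that $x=0$ and $X=\operatorname{epi}f$, with $f$ convex and Lipschitz.

*Choice of points.* Let $S\neq I$ be extreme. Take $\nu\in R_X(0)$ with $S\nu=0$, say $\nu$ proportional to $(\pi,-1)$, and put $P=I-\nu\nu^{\mathrm T}\in\mathcal K$. For $0<\theta<1$ we have $(1-\theta)S+\theta P=\mathbf S(\pi,A)$ for some $A\succeq0$. Comparing eigenvalues gives

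$$\mathbf S(\pi,tA)=\frac\theta\tau P+\Big(1-\frac\theta\tau\Big)S_\tau\in\mathcal K,\qquad\tau=\theta+(1-\theta)t,\quad t\geqslant0.$$

The slope $\pi$ is a limit of gradients of $f$ at points tending to $0$. The gradient is continuous on the set where it exists. By Alexandrov's theorem [13, Theorem 13.51], we may therefore take these to be points where $f$ has a second-order expansion.

Let $S$ run through a dense sequence of extreme points other than $I$, each infinitely often, and let $\theta\to0$. We obtain distinct nonzero points $z_j\to0$ of this kind, slopes $\pi_j=\nabla f(z_j)$ and matrices $A_j\succeq0$ such that

$$\sup_{t\geqslant0}\operatorname{dist}(\mathbf S(\pi_j,tA_j),\mathcal K)\to0,\tag{3.1}$$

and such that every extreme point $S\ne I$ is a cluster point of $\mathbf S(\pi_j,A_j)$.

*Construction.* Choose disjoint open balls $U_j\not\ni0$ centred at $z_j$. Let $q_j$ be the tangent affine function of $f$ at $z_j$, and put $r=\|z-z_j\|$. Near $z_j$ we have $f-q_j=\mathrm O(r^2)$, and hence $\pi-\pi_j=\mathrm O(r)$ for $\pi\in\partial f(z)$.

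Slowly varying functions of $\log r$ give smooth cutoffs $0\leqslant\chi\leqslant1$, equal to $1$ near $z_j$, for which both the support and $\sup(r\|\nabla\chi\|+r^2\|\nabla^2\chi\|)$ are as small as we wish. Choose such a cutoff $\chi_j$, supported in $U_j$, so that

$$\begin{aligned}e_j(z,\pi)&=\chi_j(\pi_j-\pi)+(q_j-f)\nabla\chi_j,\\ B_j(z,\pi)&=(q_j-f)\nabla^2\chi_j+\nabla\chi_j(\pi_j-\pi)^{\mathrm T}+(\pi_j-\pi)\nabla\chi_j^{\mathrm T}\end{aligned}$$

satisfy $\|e_j\|\leqslant1/j$ and $\|B_j\|\leqslant1$ for all $\pi\in\partial f(z)$. Choose another such cutoff $\omega_j$, supported in the interior of $\{\chi_j=1\}$, so that

$$b_j(z)=\tfrac j2\,\omega_j(z)(z-z_j)^{\mathrm T}A_j(z-z_j)$$

satisfies $\|\nabla b_j\|\leqslant1/j$ and $\|\nabla^2b_j-j\omega_jA_j\|\leqslant1$. Define

$$\tilde f=f+\|z\|^2+\sum_j[\chi_j(q_j-f)+b_j],\qquad Y=\operatorname{epi}\tilde f.$$

Each partial sum has distributional Hessian $(1-\sum\chi_j)\nabla^2f+2I+\sum(B_j+\nabla^2b_j)\succeq0$. Thus $\tilde f$ is convex.

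*The inclusion $\partial\Pi_Y(0)\subseteq\mathcal K$.* Inside $Y$ the Jacobian is $I$. Let $\tilde y\notin Y$ tend to $0$, with coordinates $(z,\tilde\pi,\tilde t)$. Then $z\to0$ and $\tilde t\to0$, and $j\to\infty$ if $z\in U_j$.

Suppose first that $z\in U_j$ and $\chi_j(z)<1$. Then $\tilde\pi=\pi+2z+e_j(z,\pi)$ for a unique $\pi\in\partial f(z)$. Let $y\notin X$ have coordinates $(z,\pi,t)$, where $t=(1-\chi_j(z))\tilde t$. The correspondence $\tilde y\mapsto y$ is locally bi-Lipschitz. So for almost all such $\tilde y$ both projections are differentiable, and

$$\tilde t\,\delta\tilde\pi=t\,\delta\pi+\tilde t(2I+B_j)\delta z.$$

By Lemma 2.4,

$$\Pi_Y'(\tilde y)-\Pi_X'(y)\to0,\qquad y\to0.\tag{3.2}$$

If $z$ lies in none of the balls, the same argument applies with $\chi_j,e_j,B_j$ replaced by zero.

Suppose next that $\chi_j(z)=1$. Then $\tilde\pi=\pi_j+2z+\nabla b_j(z)$. Outside a null set, Lemma 2.4 gives $\Pi_Y'(\tilde y)-\mathbf S(\pi_j,\tilde tj\omega_j(z)A_j)\to0$. Together with (3.1) and (3.2), this proves the inclusion.

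*The reverse inclusion.* At the point with $z=z_j$ and $\tilde t=1/j$, the Jacobian is $\mathbf S(\pi_j+2z_j,A_j+2I/j)$. These matrices cluster at every extreme point other than $I$. $\square$

### 3.2. Adding normals

Let $1\leqslant d\leqslant n-2$, and write $\Re^n=\Re^d\times\Re^{n-1-d}\times\Re$. The first two variables are denoted by $w$ and $u$. For $p\in\Re^d$, let $\nu(p)$ be the unit vector in the direction $(p,0,-1)$. For a nonempty set $E\subseteq\Re^d$, let $P[E]$ be the projector whose null space is spanned by $\nu(E)$. It depends only on the affine hull of $E$, and it fixes the $u$-space.

Let $D\subset\Re^d$ be a polytope with nonempty interior, and let $h:D\to\Re$ be convex and Lipschitz. A *subdivision* for $h$ is a countable partition of $D$ into relatively open convex *cells* on each of which $h$ is affine. A point $p$ is a *vertex* of $h$ if $(p,h(p))$ is an extreme point of $\operatorname{epi}h$.

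**Proposition 3.2.** *Let $h_1,h_2,\ldots$ be such functions, each with a subdivision. Let $\mathcal K$ be a compact convex set containing $I$ and $P[E]$ for every nonempty face $E$ of $D$. Suppose that $\operatorname{dist}(P[E],\mathcal K)\to0$ as $j\to\infty$, uniformly over the cells $E$ of $h_j$. Then there is a closed convex set $X$ with nonempty interior and $0\in\operatorname{bd}X$ such that $\partial\Pi_X(0)\subseteq\mathcal K$, and such that $\nu(p)\in R_X(0)$ whenever $p$ is a limit of vertices of $h_j$ along a subsequence.*

**Proof.** Let $L_j\geqslant1$ bound $|h_j|$ and its Lipschitz constant. Choose smooth functions $s_j(u)\geqslant0$, not identically zero, with $L_j\|s_j\|_{C^2}\leqslant1/j$. Take their supports in disjoint closed balls that avoid $0$ and converge to $0$. Put

$$f(w,u)=\max_{p\in D}\Big\{p^{\mathrm T}w+\|u\|^2-\sum_js_j(u)h_j(p)\Big\},\qquad X=\operatorname{epi}f.\tag{3.3}$$

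Each function under the maximum is convex and continuously differentiable.

If $s_j(u)>0$, then $h_j$ is affine on the set of maximizers. The subgradients of $f$ are therefore exactly the vectors

$$\pi=(p,\ 2u-h_j(p)\nabla s_j(u)),\qquad p\text{ a maximizer}.$$

Suppose that $p$ lies in a cell $E$ with direction space $L$, and let $g_E\in L$ be the gradient of $h_j$ along $E$. Maximality gives

$$w-s_j(u)g_E\in L^\perp,\qquad\|g_E\|\leqslant L_j.\tag{3.4}$$

For fixed $j$ and $E$, differentiate these relations almost everywhere on the corresponding set of points $y$. This yields

$$\delta p\in L,\qquad\delta w-(\nabla s_j^{\mathrm T}\delta u)g_E\in L^\perp,\qquad\delta\pi_u=(2I-h_j(p)\nabla^2s_j)\delta u-(g_E^{\mathrm T}\delta p)\nabla s_j.$$

Hence $\Lambda(y)\subseteq T\Lambda_L$, where $\Lambda_L=(L^\perp\times\Re^{n-1-d})\times(L\times\{0\})$ and $T\to I$ as $y\to0$. Since $\mathbf S((p,0),\Lambda_L)=P[E]$, Lemma 2.4 gives

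$$\Pi_X'(y)-P[E]\to0.\tag{3.5}$$

If all $s_j(u)$ vanish, so do their gradients. The same calculation then applies with $h_j$ replaced by $0$ and with the relative interiors of the faces of $D$ as cells. There are only countably many cases, so $\partial\Pi_X(0)\subseteq\mathcal K$.

Finally, let $p$ be a vertex of $h_j$. Choose $g\in\partial h_j(p)$ with $\|g\|\leqslant L_j$, and $u$ with $s_j(u)>0$. At $w=s_j(u)g$, the point $p$ is an extreme maximizer. It therefore gives an extreme normal of $X$, which differs from $\nu(p)$ by $\mathrm o(1)$ as $j\to\infty$. The closed graph of $R_X$ completes the proof. $\square$

For later use, note that $L_js_j(u)\leqslant\|u\|/j$. In particular, the normals in the last paragraph occur at points with

$$\|w\|\leqslant\|u\|/j.\tag{3.6}$$

### 3.3. Dimensions two and three

The following result shows that the dimension in our main theorem cannot be lowered. We write $N^\circ$ for the polar of a cone $N$, and $\sigma_D$ for the support function of $D$.

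**Proposition 3.3.** *Let $n\in\{2,3\}$. A nonempty compact convex set $\mathcal K\subseteq\mathcal S$ is realizable if and only if one of the following holds.*

(a) *$\mathcal K=\{I\}$.*

(b) *The elements of $\mathcal K$ have a common nonzero null vector.*

(c) *The unit vectors $\nu$ with $I-\nu\nu^{\mathrm T}\in\mathcal K$ form a nonempty set that avoids some hyperplane through $0$. The part $R$ of this set on one side of that hyperplane generates a convex cone $N$ with $R\subseteq\operatorname{bd}N$ and $\partial\Pi_{N^\circ}(0)\subseteq\mathcal K$. Every extreme point $S\neq I$ of $\mathcal K$ has its orbit in $\mathcal K$ and annihilates a vector of $R$.*

*In these dimensions, realizability is therefore decidable for semialgebraic sets defined over the rationals.*

**Proof.** Necessity follows from Proposition 2.3 and Corollary 2.2, with $R=R_X(x)$. To see that $R\subseteq\operatorname{bd}N$, note that an interior vector of $N_X(x)$ exposes only the point $x$. So it is not a normal at any regular point.

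Case (a) is realized by $X=\Re^n$. In case (b), write $\mathcal K=\mathcal K'\oplus0$. Since $\mathcal K'$ is convex, there is a smooth path $A(\tau)\succ0$, constant for $\tau\leqslant0$, such that $(I+A(\tau))^{-1}$ has cluster set $\mathcal K'$ as $\tau\to\infty$. Slow the path down until $(\|A'\|+\|A''\|)/\min\{1,\lambda_{\min}(A)\}$ is small and tends to zero. Put $f(z)=\frac12z^{\mathrm T}A(-\log\|z\|)z$ and $f(0)=0$. Then $f$ is convex and continuously differentiable, and $\nabla^2f-A\to0$ as $z\to0$. Lemma 2.4 shows that $\operatorname{epi}f$ realizes $\mathcal K$ at $(0,-1)$.

In case (c), by Theorem 3.1 it suffices to find $X$ with $\partial\Pi_X(0)\subseteq\mathcal K$ and $R\subseteq R_X(0)$. If all vectors of $R$ span extreme rays, take $X=N^\circ$. Otherwise $n=3$. If $\dim N=2$, apply Proposition 3.2 with $d=1$ and $h_j(p)=|p-p_j|$, where the vectors $\nu(p_j)\in R$ cluster at every point of $R$.

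If $\dim N=3$, then $0\in\mathcal K$. In suitable coordinates, $N^\circ=\operatorname{epi}\sigma_D$ for a planar convex body $D$. Put $f_0=\sigma_D+\|z\|^2$ and $X_0=\operatorname{epi}f_0$. As in (3.2), $\partial\Pi_{X_0}(0)\subseteq\mathcal K$.

The nonextreme vectors of $R$ correspond to inner points of edges of $D$. Choose a sequence $p_j$ of these points that clusters at all of them. Let $z_j$ be the outer normal, of length $1/j$, to the edge containing $p_j$. Let $H_j$ be the epigraph of the affine function with slope $p_j+2z_j$ and value $f_0(z_j)+\delta_j$ at $z_j$, and put $X=X_0\cap\bigcap_jH_j$.

By strong convexity, the cap removed by $H_j$ shrinks to a point as $\delta_j\downarrow0$. For small enough $\delta_j>0$ the caps have disjoint closures and $N_X(0)=N$. Then $R\subseteq R_X(0)$.

Where $\Pi_X$ agrees with $\Pi_{X_0}$ or with some $\Pi_{H_j}$, its Jacobians almost everywhere approach $\mathcal K$ as $y\to0$. At any other point, $y-\Pi_X(y)$ involves, with positive weights, the normal of some $H_j$ and an extreme normal of $X_0$ on the rim of its cap. The Jacobian annihilates both. So it equals $\theta P$, with $\theta\in[0,1]$ and $P$ a projector of rank one.

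Extreme points of $D$ near an edge are near its endpoints. Hence, for small enough $\delta_j$, the matrix $P$ is within $\mathrm O(1/j)$ of the projector onto the line spanned by the ray of $N^\circ$ dual to that edge. This projector belongs to $\partial\Pi_{N^\circ}(0)$. Thus $\partial\Pi_X(0)\subseteq\mathcal K$.

By Carathéodory's theorem, (a)–(c) are first-order statements about $\mathcal K$ over the real field. Tarski's theorem [17] gives the last assertion. $\square$

## 4. Undecidability in dimension four and higher

From now on $n\geqslant4$, and we use the notation of Section 3.2 with $d=2$.

### 4.1. Integer trajectories

Let $\alpha_1,\ldots,\alpha_l$ be affine functions of one variable, with rational coefficients and slopes greater than $1$. Fix an integer $\lambda_*\geqslant2$ such that $\alpha_i(\lambda)>\lambda$ for all $i$ and all $\lambda\geqslant\lambda_*$. Call a real number $\mu\geqslant\lambda_*$ *persistent* if there is an infinite sequence of integers $\lambda_0=\mu,\lambda_1,\ldots$ in which each term is obtained from the preceding one by some $\alpha_i$.

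**Lemma 4.1.** *There are such functions $\alpha_i$, and a computable sequence of integers $\mu_k\geqslant\lambda_*$, for which the set $\{k\mid\mu_k\text{ is persistent}\}$ is undecidable.*

**Proof.** There is a two-counter machine for which it is undecidable whether it halts when started with counter values $(k,0)$ [9]. In each state such a machine does one of three things:

- it halts;
- it increments a counter;
- it tests a counter, decrements it if it is positive, and branches on the result.

By using two alternating copies of the states, we may assume that no state leads directly to itself.

Store the counters as the exponents of $2$ and $3$ in a positive integer $m$. For a state that tests the exponent of $\beta\in\{2,3\}$, introduce auxiliary states indexed by $i=1,\ldots,\beta-1$. Assign distinct primes $r_q\geqslant5$ to all states $q$. Let $r$ be their product, and choose a prime $v>3r$. The rules are as follows.

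- An increment replaces $m$ by $v\beta m$.
- A test has the rules $m\mapsto v(m+ir)/\beta$ for $0\leqslant i<\beta$. Rule $0$ leads to the state that follows a decrement. Rule $i>0$ leads to auxiliary state $i$.
- Auxiliary state $i$ applies $m\mapsto v(\beta m-vir)$ and leads to the state that follows a zero result.

Exactly one test rule gives an integer. If it has $i>0$, then that rule and the next one together multiply $m$ by $v^2$. So the rules simulate the machine. Along the simulation, $m$ remains positive and coprime to $r$.

Encode the pair $(q,m)$ as $\lambda=r_qm$. A rule $m\mapsto a(m)$ from $q$ to $q'\ne q$ becomes $\alpha(\lambda)=r_{q'}a(\lambda/r_q)$, whose slope exceeds $1$. If it is applied to a code whose state is not $q$, the result has $r_q$ in its denominator. Hence the only rule that gives an integer is the correct next step, and in a halting state there is none.

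Take $\mu_k=r_{q_0}2^kv^s$, where $q_0$ is the initial state and $v^s\geqslant\lambda_*$. Then $\mu_k$ is persistent exactly when the machine does not halt. $\square$

### 4.2. The sets of matrices

Fix the functions of Lemma 4.1. In the plane with coordinates $(\xi,\eta)$, let

$$D=[0,4]\times[-10,10],\qquad a=(4,\tfrac72),\quad b=(2,1),\quad c=(3,3),\quad e=(0,3),$$

$$\gamma^+(\lambda)=\Big(\frac1\lambda,\frac1{10\lambda^2}\Big),\qquad\gamma^-(\lambda)=\gamma^+(\lambda)-(0,4),\qquad1\leqslant\lambda\leqslant\infty.$$

Let $\Gamma^\pm$ be the two parabolic arcs so defined, and put

$$V=\Gamma^+\cup\Gamma^-\cup([0,1]\times\{\pm10\})\cup\{(4,\pm10),a,b,c,e\}.$$

For real $\mu\geqslant\lambda_*$, let $\mathcal L_\mu$ consist of the following lines.

(L1) The lines containing the sides of $D$, and the vertical lines with $0\leqslant\xi\leqslant1$.

(L2) The lines through $\gamma^-(\lambda)$ and $\gamma^-(\lambda+1)$, for real $\lambda\geqslant2$. The lines through $\gamma^+(\lambda)$ and $\gamma^+(\alpha_i(\lambda))$, for real $\lambda\geqslant\lambda_*$. Their limits $\eta=-4$ and $\eta=0$.

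(L3) The lines containing the five *starting segments*

$$[c,a],\quad[c,e],\quad[c,b],\quad[b,\gamma^-(2)],\quad[b,\gamma^+(\mu)].$$

The lower arc will count through the integers, and the upper arc will carry a trajectory. Vertical creases will check that the trajectory consists of integers.

We record two elementary facts.

(G1) Each line in (L2) or (L3) meets the left and right sides of $D$ strictly between their corners. It meets $V$ only in its two defining points. The two limit lines meet $V$ only in $(0,-4)$ and $(0,0)$, respectively.

(G2) Only finitely many lines of $\mathcal L_\mu$ pass through each point of $V$. None is tangent to $\Gamma^\pm$ at a point with $\xi>0$.

To check (G1), note that within $D$ the lines in (L2) stay in the strips $-4.1\leqslant\eta\leqslant-3.2$ and $-0.1\leqslant\eta\leqslant0.8$. The first three lines in (L3) are $\eta=(\xi+3)/2$, $\eta=3$ and $\eta=2\xi-3$. The other two pass through $b$ with slopes

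$$m^-=\tfrac{199}{60},\qquad m^+\in(\tfrac12,\tfrac23),$$

whereas the arcs have slopes at most $1/5$. Fact (G2) follows from (G1).

Define

$$\mathcal P_\mu=\{I,P[D]\}\cup\{P[p]\mid p\in V\}\cup\{P[\ell]\mid\ell\in\mathcal L_\mu\},\qquad\mathcal K_\mu=\operatorname{conv}\mathcal P_\mu.$$

The set $\mathcal P_\mu$ is compact and semialgebraic, and it has dimension one. Only one of its elements depends on $\mu$. That element has rational entries when $\mu$ is rational.

**Theorem 4.2.** *Let $n\geqslant4$ and $\mu\geqslant\lambda_*$. The following statements are equivalent.*

(i) *$\mu$ is persistent.*

(ii) *$\mathcal K_\mu=\partial\Pi_X(x)$ for some closed convex set $X\subseteq\Re^n$ and some point $x$ at which $\Pi_X$ is semismooth.*

(iii) *$\mathcal K_\mu$ is realizable.*

(iv) *$\operatorname{plen}\mathcal K_\mu=\operatorname{plen}\partial\Pi_X(x)$ for some closed convex set $X\subseteq\Re^n$ and some point $x$.*

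Clearly (ii) implies (iii), and (iii) implies (iv). The next two subsections prove that (i) implies (ii) and that (iv) implies (i).

### 4.3. From a trajectory to a convex set

Let $\lambda_0=\mu,\lambda_1,\ldots$ be an infinite integer trajectory. Let $\psi^+$ be the polygonal function through $(0,0)$, all points $\gamma^+(\lambda_k)$, and $b$. Let $\psi^-$ be the polygonal function through $(0,-4)$, all points $\gamma^-(j)$ with integer $j\geqslant2$, and $b$. Continue both linearly to $\xi=4$. They are convex and Lipschitz, with final slopes $m^+$ and $m^-$.

Choose $\kappa\in(0,1)$ with $\kappa m^++(1-\kappa)m^-=2$, and define on $D$

$$h(\xi,\eta)=\max\big\{0,\ \ \kappa(\psi^+(\xi)-\eta),\ \ \kappa\psi^+(\xi)+(1-\kappa)\psi^-(\xi)-\eta,\ \ 3(\eta-3)\big\}.$$

For $\xi\geqslant1/2$ the third term equals $2\xi-3-\eta$. The regions where the four terms attain the maximum are separated by the graphs of $\psi^\pm$ over $[0,2]$ and by the segments $[b,c]$, $[c,e]$ and $[c,a]$.

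The second term is maximal between the two graphs. There its affine pieces are separated by the vertical segments $[\gamma^+(\lambda_k),\gamma^-(\lambda_k)]$. These end on $\Gamma^-$ because $\lambda_k$ is an integer. The affine pieces of the third term are separated by the vertical segments from $\gamma^-(j)$ to the bottom of $D$. Along the left side, $h$ breaks only at $\eta=-4,0,3$.

Thus $h$ has a subdivision all of whose cells satisfy $P[E]\in\mathcal P_\mu$. Its vertices include $a,b,c,e$ and the corners of $D$.

To reach the rest of $V$, take $p=(\xi_0,\eta_0)\in\Gamma^\pm$ with $0<\xi_0<1$, and put

$$h_{p,\theta}(\xi,\eta)=\max\{|\xi-\xi_0|,\ \theta(\eta_0-\eta)\}.$$

For small $\theta>0$ its vertices lie in $V$. They are $p$, $(\xi_0,10)$, two points near $(\xi_0,-10)$, and the corners. Its three interior edges become vertical as $\theta\to0$.

Form a sequence $h_j$ that contains $h$ infinitely often. Let its other terms be $h_{p_j,\theta_j}$, where $p_j$ clusters at every point of the arcs and $\theta_j\to0$ fast enough. Proposition 3.2 gives a set $X$ with $\partial\Pi_X(0)\subseteq\mathcal K_\mu$ and $\nu(V)\subseteq R_X(0)$.

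Every line of $\mathcal L_\mu$ meets $V$. So each extreme point of $\mathcal K_\mu$ other than $I$ is a projector that annihilates a vector of $\nu(V)$. Theorem 3.1 now gives a set $Y$ with $\partial\Pi_Y(0)=\mathcal K_\mu$.

It remains to arrange semismoothness. A projection is directionally differentiable at every point of its set [18]. By (2.1), it is therefore enough to show that, outside a null set,

$$(I-\Pi_Y'(y))\,\Pi_Y(y)=\mathrm o(\|y\|)\quad\text{as }y\to0.\tag{4.1}$$

This is trivial inside $Y$.

By (3.6), we can place the balls $U_j$ in the proof of Theorem 3.1 so that $\|w\|/\|u\|\to0$ on them. Over these balls, the direction of $\Pi_Y(y)$ approaches the $u$-space. All elements of $\mathcal K_\mu$ fix that space, so (4.1) holds there.

Elsewhere, (3.2) and (3.5) give $\Pi_Y'(y)-P[E]\to0$. The range of $P[E]$ is $\{(w,u,p^{\mathrm T}w)\mid w\in L^\perp\}$. By (3.3) and (3.4), the distance from $\Pi_Y(y)$ to this range is $\mathrm O(L_js_j(u)+\|y\|^2)=\mathrm o(\|y\|)$. This proves (4.1), and so (i) implies (ii).

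### 4.4. From a convex set to a trajectory

Assume (iv), with $x=0$, and put $\mathcal J=\partial\Pi_X(0)$. Let $W=\Re^2\times\{0\}\times\Re$.

**Lemma 4.3.** *The set $X$ has nonempty interior and $0\in\operatorname{bd}X$. Every projector in $\mathcal J$ belongs to $\mathcal P_\mu$, and $P[p]\in\mathcal J$ for every $p\in V$.*

**Proof.** We have $\mathcal Jv=\mathcal K_\mu v$ for all $v$. Since $I\in\mathcal K_\mu\ne\{I\}$, Proposition 2.3(i) gives the first assertion. All elements of $\mathcal J$ fix the $u$-space, so we may restrict all matrices to $W$. The restricted set $\mathcal P_\mu$ contains $0$ and $I$.

We claim that for each projector $P$ on $W$ of rank one or two there is a vector $v$ with

$$P'v\ne Pv\quad\text{for all }P'\in\mathcal P_\mu\setminus\{P\}.\tag{4.2}$$

Since $\mathcal P_\mu$ has dimension one, the kernels of the differences $P-P'$ of rank at least two fill a null set.

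A difference of rank one has the form $\pm\omega\omega^{\mathrm T}$, with $\|\omega\|=1$. Unless $P'$ is $0$ or $I$, the null spaces of $P$ and $P'$ are then a point and a line through it in the projective plane. The vectors $\omega$ that arise in this way form a closed subset of the unit circle in the two-dimensional eigenspace of $P$.

This subset is proper. Indeed, $V$ contains no full projective line. Also, $\mathcal L_\mu$ contains no full pencil, since it contains neither the line at infinity nor a line of slope $-1$. Hence the corresponding planes $\omega^\perp$ miss a nonempty open set, and (4.2) follows.

For $S\in\mathcal S$, the point $Sv$ lies in the ball with diameter $[0,v]$. It lies on the boundary sphere exactly when $S(I-S)v=0$.

Let $P\in\mathcal J$ be a projector of rank one or two, and take $v$ as in (4.2). Then $Pv\in\operatorname{conv}(\mathcal P_\mu v)$ is an extreme point of this ball. So $Pv\in\mathcal P_\mu v$, and (4.2) gives $P\in\mathcal P_\mu$.

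Conversely, let $P=P[p]$ with $p\in V$, and again take $v$ as in (4.2). Then $Pv$ is an extreme point of $\mathcal Jv$, so $Pv=Sv$ for an extreme point $S$ of $\mathcal J$. Since $S(I-S)v=0$, we have $Sv=S_\infty v$. By Proposition 2.3(ii), the projector $S_\infty$ lies in $\mathcal J$, and hence in $\mathcal P_\mu$. By (4.2) it equals $P$. $\square$

Projectors determine normals only up to sign. The next lemma removes this ambiguity.

**Lemma 4.4.** *After replacing $X$ by $-X$ if necessary, $N:=N_X(0)$ is the cone generated by $\nu(D)$.*

**Proof.** By Lemma 4.3 and Proposition 2.3(iii),

$$R_X(0)=\{\epsilon(p)\nu(p)\mid p\in V\},\qquad\epsilon(p)=\pm1.$$

The sign $\epsilon$ is continuous, because $R_X(0)$ and $-R_X(0)$ are disjoint compact sets. The cone $N$ is pointed and has interior in $W$.

The tangent cone $N^\circ$ is $\mathcal J$-admissible, and $\Pi_{N^\circ}=I-\Pi_N$. Apply Proposition 2.3(iii) to $N$ as a subset of $W$. It shows that the supporting plane at each regular point of $N$ is the null space of a projector in $\mathcal J$. So this plane corresponds to a line of $\mathcal L_\mu$.

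If an affine function $\phi$ defines such a line, then $\epsilon\phi$ does not change sign on $V$. This excludes the chord lines in (L2) and the vertical lines with $0<\xi<1$. Finitely many lines remain, so $N$ is polyhedral.

The cone $N$ has at least three extreme rays. Each corresponds to a point of $V$ lying on two facet lines. By (G1), two of the remaining nonvertical lines can meet in $V$ only at $b$ or $c$. Hence some facet line is vertical. Some facet line is also nonvertical, since distinct vertical lines do not meet in $V$.

Let $\phi$ define a vertical facet line and $\phi'$ a nonvertical one. The product $\phi\phi'$ does not change sign on $V$. Evaluate it at the two corners of a vertical side of $D$ on which $\phi\ne0$. By (G1), $\phi'$ must define $\eta=10$ or $\eta=-10$. Evaluating at the corners of the opposite horizontal side then excludes the line $\xi=1$. So all facet lines contain sides of $D$.

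Replacing $X$ by $-X$ does not change $\mathcal J$, so we may assume that $\nu(b)\in N$. Since $b\in\operatorname{int}D$, every facet inequality then holds on $\nu(D)$. Thus $\nu(D)\subset N$, and pointedness forces $\epsilon\equiv1$. $\square$

Let $\Omega=(1,4)\times(-10,10)$.

**Lemma 4.5.** *There is a convex function $\varphi:\Re^2\to\Re$ whose conjugate $h=\varphi^*$ is finite but not affine on $\Omega$, and which has the following properties.*

(A1) *All extreme points of all sets $\partial\varphi(w)$ lie in $V$.*

(A2) *If $\partial\varphi(w)$ is a nondegenerate segment, then its line belongs to $\mathcal L_\mu$.*

(A3) *If $\partial h(p)$ has more than one point, then it is polyhedral, and each of its edges is orthogonal to a line of $\mathcal L_\mu$ through $p$. If it has dimension two, then $p\in V$.*

*In (A3), a one-dimensional set counts as its own edge.*

**Proof.** By Lemma 4.4, $X$ is near $0$ the epigraph of a convex function $f(w,u)$ with $\partial f(0)=D\times\{0\}$. Since $\nu(b)\in R_X(0)$, there are points $z_j\to0$ with $\nabla f(z_j)\to(b,0)$. Put $Q=[\frac32,\frac72]\times[-9,9]$ and

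$$\Delta_j(\rho)=\min_{\|w\|=1}\Big\{\frac{f(z_j+(\rho w,0))-f(z_j)}\rho-\sigma_Q(w)\Big\}.$$

This continuous function has a negative limit as $\rho\downarrow0$. For each fixed small $\rho>0$ it is positive for large $j$, because $Q\subset\operatorname{int}D$. So it has zeros $\rho_j\to0$.

A subsequence of $[f(z_j+\rho_j\,\cdot)-f(z_j)]/\rho_j$ converges locally uniformly. The limit has all its subgradients in $D\times\{0\}$, so it is a function $\varphi(w)$. It satisfies

$$\varphi(0)=0,\qquad b\in\partial\varphi(0),\qquad\min_{\|w\|=1}(\varphi-\sigma_Q)=0.\tag{4.3}$$

Its epigraph $C\subset\Re^n$ is $\mathcal J$-admissible by Corollary 2.2.

Property (A1) follows from Proposition 2.3(iii) and Lemma 4.3. In the situation of (A2), the tangent cone of $C$ is a wedge. Its projection has Jacobian $P[\partial\varphi(w)]$ on an open set, which proves (A2).

The face of $C$ exposed by $\nu(p)$ is the graph of an affine function over $\partial h(p)\times\Re^{n-3}$, and it is admissible. Suppose that $\partial h(p)$ has dimension one and direction $v$. Then the projection onto this face has Jacobian $P[p+v^\perp]$ on an open set, so $p+v^\perp\in\mathcal L_\mu$.

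If $\partial h(p)$ has dimension two, then $p$ is a gradient of $\varphi$, so $p\in V$. At a regular boundary point of $\partial h(p)$ with tangent direction $v$, the tangent cone of the face gives $p+v^\perp\in\mathcal L_\mu$ in the same way. By (G2) there are finitely many such directions, so $\partial h(p)$ is polyhedral. This proves (A3).

By (4.3) and convexity, $\varphi(w)\geqslant\sigma_Q(w)$ for $\|w\|\geqslant1$. Hence $h$ is finite on $Q$. By (A1), the closure of $\operatorname{dom}h$ is the convex hull of a closed subset $V'$ of $V$.

The functions $\xi\pm\eta$ reach $12.5$ on $Q$, and are at most $11$ on $V$ except at $(4,\pm10)$. So these two corners lie in $V'$. The functions $\pm\eta-\xi$ reach $7.5$ on $Q$, and are at most $6$ on $V$ outside $[0,1]\times\{\pm10\}$. So $V'$ meets both of these segments. It follows that $h$ is finite on $\Omega$.

Finally, $h\geqslant0=h(b)$. If $h$ were affine on $\Omega$, it would vanish there. Then $\varphi\geqslant\sigma_\Omega>\sigma_Q$ on the unit circle, contrary to (4.3). $\square$

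Call a nondegenerate segment $[p,p']$ a *crease* if $\partial h(p)\cap\partial h(p')$ has more than one point. The function $h$ is affine on a crease. At an inner point of a crease, its subdifferential is therefore one-dimensional and orthogonal to the crease. In particular, *two nonparallel creases have no common inner point*.

**Lemma 4.6.** *Let $p\in\operatorname{int}D$, and suppose that $\partial h(p)$ has more than one point. Consider the creases $[p,p']$ with $p'\in V$ that lie on lines of $\mathcal L_\mu$.*

(i) *If $\partial h(p)$ has dimension one, two of them leave $p$ in opposite directions, and every crease at $p$ is parallel to these.*

(ii) *If $\partial h(p)$ has dimension two, the convex cone generated by their directions contains $\operatorname{dom}h-p$.*

**Proof.** Let $g$ be an inner point of an edge of $\partial h(p)$. Let $v$ be a unit vector along the edge, and $\omega$ an outer unit normal to it. In dimension one, both choices of $\omega$ are allowed. We show that a crease of the stated kind leaves $p$ in the direction $\omega$.

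For $\delta>0$, use (A1) to choose $p_\delta\in V\cap\partial\varphi(g+\delta\omega)$. Since $g+\delta\omega\notin\partial h(p)$, we have $p_\delta\ne p$. Fix $\varepsilon>0$ with $g\pm\varepsilon v\in\partial h(p)$. Monotonicity gives

$$\varepsilon\,|v^{\mathrm T}(p_\delta-p)|\leqslant\delta\,\omega^{\mathrm T}(p_\delta-p).$$

So the direction of $p_\delta-p$ tends to $\omega$ as $\delta\downarrow0$.

The line $p+\Re\omega$ belongs to $\mathcal L_\mu$ by (A3). By (G2), the set $V$ does not accumulate at $p$ in this direction. Hence a cluster point $p'$ of $p_\delta$ has the form $p+\tau\omega$ with $\tau>0$, and $p'\in V\cap\partial\varphi(g)$.

For every $g'$ on the edge we then have $h(p')-h(p)=g^{\mathrm T}(p'-p)=g'^{\mathrm T}(p'-p)$, so $g'\in\partial h(p')$. Thus $[p,p']$ is a crease, and (i) follows.

For (ii), let $q\in\operatorname{dom}h$. The linear function $g\mapsto g^{\mathrm T}(q-p)$ is bounded above on the polygon $\partial h(p)$. By Farkas' lemma, $q-p$ is a nonnegative combination of the outer normals to its edges. $\square$

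**Proof that (iv) implies (i).** *The starting segments are creases.* By (G1), they are the only segments that meet $\Omega$, lie on lines of $\mathcal L_\mu$, and have both ends in $V$.

Suppose that $h$ were differentiable on $\Omega$. For $p\in\Omega$, the set $\partial\varphi(\nabla h(p))$ contains $p$. By (A1) and (A2), it is $\{b\}$, $\{c\}$, a starting segment, or two-dimensional. The gradient of $h$ is constant on the part of each such set in $\Omega$. There are only countably many two-dimensional ones, since their interiors are disjoint. Thus the continuous map $\nabla h$ would have countable range on $\Omega$, and so would be constant. This contradicts Lemma 4.5.

Hence $h$ has more than one subgradient at some point of $\Omega$. By (A3) and Lemma 4.6(i), it then has more than one at $b$ or at $c$.

Exactly three lines of $\mathcal L_\mu$ pass through each of these two points, and each line contains only one further point of $V$. So case (i) of Lemma 4.6 cannot occur there. Both points lie in $\operatorname{int}\operatorname{dom}h$, so case (ii) requires all three segments at the point to be creases. The segment $[b,c]$ is common to both points. Therefore all five starting segments are creases, and in particular

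$$e,\ \gamma^-(2)\in\operatorname{dom}h.$$

*The lower arc counts.* Suppose that a nonvertical crease on a line of $\mathcal L_\mu$ ends at a point $p\in\Gamma^\pm$ with $\xi>0$. By (G1), case (i) of Lemma 4.6 is impossible at $p$, so case (ii) holds. Since $e$ lies strictly to the left of $p$, one of the creases in that lemma leaves $p$ to the left.

If $p=\gamma^-(j)$, this crease can only end at $\gamma^-(j+1)$. By induction, starting from $[b,\gamma^-(2)]$, all the segments

$$[\gamma^-(j),\gamma^-(j+1)],\qquad j=2,3,\ldots,\tag{4.4}$$

are creases.

*The upper arc carries a trajectory.* The same argument, starting from $[b,\gamma^+(\mu)]$, gives real numbers $\lambda_0=\mu<\lambda_1<\cdots$. Each is obtained from its predecessor by some $\alpha_i$, and case (ii) of Lemma 4.6 holds at every point $p=\gamma^+(\lambda_k)$.

*The trajectory consists of integers.* The point $\gamma^-(2)\in\operatorname{dom}h$ lies strictly below the tangent to $\Gamma^+$ at $p$. So one of the creases in Lemma 4.6 leaves $p$ strictly below that tangent. The arc $\Gamma^+$ and the point $b$ lie on or above the tangent. Hence this crease is vertical, and it ends at $\gamma^-(\lambda_k)$ or at the bottom of $D$.

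If $\lambda_k$ were not an integer, the crease would meet the segment (4.4) with $j=\lfloor\lambda_k\rfloor$ at an inner point of both. This is impossible. Therefore $\mu$ is persistent, and Theorem 4.2 is proved. $\square$

### 4.5. The main theorem

**Theorem 4.7.** *Let $n\geqslant4$.*

(i) *There are a compact semialgebraic set $\mathcal P$ of $n\times n$ projectors, defined over the rationals, and a computable sequence of projectors $Q_k$ with rational entries, such that no algorithm decides, given $k$, whether $\operatorname{conv}(\mathcal P\cup\{Q_k\})$ is realizable.*

(ii) *Consider the sentences formed from real polynomial equations and inequalities, the relation $S\in\mathcal K$, logical connectives, and quantifiers over real variables. No such sentence characterizes the realizable sets among the compact convex semialgebraic sets $\mathcal K$.*

*Both statements remain true if realizability is strengthened by requiring semismoothness at the point, or weakened to equality of plenary hulls.*

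**Proof.** Part (i) follows from Lemma 4.1 and Theorem 4.2, with $Q_k=P[\{b,\gamma^+(\mu_k)\}]$.

For (ii), the relation $S\in\mathcal K_\mu$ is semialgebraic in $(S,\mu)$. By Theorem 4.2 and quantifier elimination [17], a characterizing sentence would make the set of persistent numbers semialgebraic. That set consists of integers, so it would be finite. This contradicts Lemma 4.1.

The last assertion follows from the equivalence of (ii), (iii) and (iv) in Theorem 4.2. $\square$

## 5. Concluding remarks

For semialgebraic sets of matrices defined over the rationals, the problem of recognizing generalized Jacobians of projections in $\Re^n$ is decidable exactly when $n\leqslant3$. In higher dimensions, the theorem of Sun and Qi cannot be turned into a characterization by any algorithmic test or by finitely many algebraic conditions. This also holds for semismooth projections and for plenary hulls, which are the objects in their convergence theory.

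The result concerns the inverse problem only. If $X$ is a given semialgebraic set, then $\partial\Pi_X(x)$ can be computed by quantifier elimination. The sets $X$ constructed here have infinitely many pieces near $x$. We have not determined whether realizability by a semialgebraic set $X$ is decidable, nor have we treated the case where $\mathcal K$ is a polytope.

## References

[1] D. Bartl, M. Fabian, Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping, Proc. Amer. Math. Soc. 149 (2021) 4771–4779.

[2] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[3] J.H. Conway, Unpredictable iterations, in: Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, 1972, pp. 49–52.

[4] J. Durand-Lose, Abstract geometrical computation: Turing-computing ability and undecidability, in: New Computational Paradigms, Lecture Notes in Computer Science, Vol. 3526, Springer, Berlin, 2005, pp. 106–116.

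[5] M. Fabian, D. Preiss, On the Clarke's generalized Jacobian, Rend. Circ. Mat. Palermo (2) Suppl. 14 (1987) 305–307.

[6] S. Fitzpatrick, R.R. Phelps, Differentiability of the metric projection in Hilbert space, Trans. Amer. Math. Soc. 270 (1982) 483–501.

[7] J.-B. Hiriart-Urruty, Characterizations of the plenary hull of the generalized Jacobian matrix, Math. Programming Study 17 (1982) 1–12.

[8] J. Malick, H.S. Sendov, Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices, Set-Valued Anal. 14 (2006) 273–293.

[9] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[10] D. Noll, Directional differentiability of the metric projection in Hilbert space, Pacific J. Math. 170 (1995) 567–592.

[11] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

[12] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

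[13] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[14] A. Shapiro, Directionally nondifferentiable metric projection, J. Optim. Theory Appl. 81 (1994) 203–204.

[15] M. Šilhavý, Differentiability of the metric projection onto a convex set with singular boundary points, J. Convex Anal. 22 (2015) 969–997.

[16] D. Sun, L. Qi, Solving variational inequality problems via smoothing-nonsmooth reformulations, J. Comput. Appl. Math. 129 (2001) 37–62.

[17] A. Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd Edition, University of California Press, Berkeley, 1951.

[18] E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: E.H. Zarantonello (Ed.), Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, pp. 237–424.
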